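# Global saddle points of augmented Lagrangians for almost all constrained optimization problems in Hilbert spaces: a trace class criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when global saddle points of quadratic augmented Lagrangians exist for almost all canonical perturbations of nonconvex cone constrained problems in Hilbert spaces. The nonconvexity of a problem is measured by an operator $A \ne 0$, and the quadratic penalty is specified by an operator $B$, where $B = I$ gives the Hestenes–Powell–Rockafellar augmented Lagrangian. If $A$ and $B$ have finite traces, then almost every perturbed problem with an exact penalty function has a global saddle point, and the penalty parameter admits a dimension-free bound. For cones with nonempty interior, almost every feasible problem has one, without any well-posedness assumption, constraint qualification or second order condition. If either trace is infinite, the result fails even for problems with linear constraints that are Levitin–Polyak well-posed and have exact penalty functions under all perturbations. In particular, there is a weakly convex well-posed problem with one linear constraint, almost no perturbation of which has a saddle point.

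## 1 Introduction

A global saddle point of an augmented Lagrangian gives a nonconvex problem an exact dual with an attained optimal value. The existence of optimal dual solutions is also necessary for the multipliers and penalty parameters of primal-dual methods to stay bounded [11]. It is therefore important to know whether such points are the rule or the exception.

Rockafellar [18] and Shapiro and Sun [20] characterized their existence through the optimal value function. In finite dimensions, the localization principle [9, 10] reduces the question to the existence of local saddle points, which follows from second order sufficient conditions. Dolgopolik [12] extended this principle to infinite dimensional problems that are Levitin–Polyak well-posed. He also pointed out that well-posedness, and with it the principle, holds generically. However, the principle takes local saddle points as given, so it does not say whether a typical problem has a saddle point.

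In finite dimensions, second order conditions hold for almost all canonical perturbations of sufficiently smooth nonlinear programs [21] and of semi-algebraic problems [13]. These results rest on theorems of Sard type. In infinite dimensions, the general results known to us either concern nonsmooth penalties [3, 6] or give only a *dense* set of good perturbations, through the proximal density theorem [7]. Even Alexandrov's theorem fails there in its almost everywhere form [1, 2], although a dense version was recently obtained in [23].

The purpose of this article is to settle the question for quadratic augmented Lagrangians in Hilbert spaces. We call a problem $A$-convex if its Lagrangian becomes convex after a multiple of $\langle Ax,x\rangle$ is added to it. The constraint violation $q$ is penalized by $\|B^{-1/2}q\|^2/2$. Our main result (Theorem 4) says that, in an infinite dimensional space, exactness of the penalty function implies the existence of a global saddle point for almost all perturbations of every $A$-convex problem if and only if

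$$A=0\qquad\text{or}\qquad \operatorname{tr}A+\operatorname{tr}B<+\infty .$$

For the classical augmented Lagrangian this means that the problem is convex, or that its nonconvexity is of trace class and it has finitely many constraints. The criterion does not change if only well-posed problems are admitted. The sufficiency part is quantitative (Theorem 1), and for cones with nonempty interior it needs no exactness assumption (Theorem 2). It applies, for instance, to nonlinear optimal control problems without a regularizing term.

Several of our tools are borrowed. Lemma 2 is a Gaussian form of the Alexandrov–Bakelman–Pucci contact set argument [4]. Lemma 3 is an estimate for monotone shifts of the kind studied in [22]. The exactness argument in Theorem 2 is due to Clarke [6]. The counterexamples superimpose fast rank one oscillations in the manner of Nash [17] (cf. the laminates in [8]) and use classical arguments on lacunary series [24].

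Section 2 fixes the setting, and Section 3 contains two estimates for convex functions. Existence theorems are proved in Section 4. The counterexamples and the criterion are given in Section 5.

## 2 Preliminaries

Let $X$ and $Y\neq\{0\}$ be real separable Hilbert spaces. The letters $A$, $B$, $T$ denote bounded self-adjoint nonnegative operators. We write

$$|z|_T=\langle Tz,z\rangle^{1/2},\qquad \Delta_hu(z)=u(z+h)+u(z-h)-2u(z).$$

Let $Q\subset X$ be a nonempty closed convex set, and let $K\subset Y$ be a closed convex cone with polar cone $K^*$. Let $G\colon Q\to Y$ be continuous. Let $f\colon Q\to\mathbb R$ be lower semicontinuous (lsc) and bounded below, with $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. The last condition is void if $Q$ is bounded. For $(v,p)\in X\times Y$ consider the problem

$$\min\ f(x)-\langle v,x\rangle\quad\text{subject to}\quad G(x)-p\in K,\quad x\in Q. \tag{$\mathcal P_{v,p}$}$$

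Its optimal value is denoted by $\beta(v,p)$. Put $Q_R=\{x\in Q\mid \|x\|\le R\}$.

**Definition 1.** The problem is *$A$-convex* if for all $R,\rho>0$ there is $r>0$ such that the function $f+\langle\lambda,G\rangle+\frac r2|\cdot|_A^2$ is convex on $Q_R$ for all $\lambda\in K^*$ with $\|\lambda\|\le\rho$.

For example, a problem is $I$-convex if $f$ and $G$ have derivatives that are Lipschitz continuous on bounded sets. Introduce the penalty function and its infimum:

$$F_\rho(x,p)=f(x)+\rho\operatorname{dist}(G(x)-p,K),\qquad V_\rho(v,p)=\inf_{x\in Q}\big(F_\rho(x,p)-\langle v,x\rangle\big).$$

One has $\operatorname{dist}(y,K)=\max\{\langle\lambda,y\rangle\mid\lambda\in K^*,\ \|\lambda\|\le1\}$. Hence, in the situation of Definition 1,

$$(x,p)\mapsto F_\rho(x,p)+\tfrac r2|x|_A^2\quad\text{is convex on } Q_R\times Y. \tag{1}$$

The penalty function is *exact* at $(v,p)$ if $V_\rho(v,p)=\beta(v,p)$ for some $\rho$.

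As in [12], the problem $(\mathcal P_{v,p})$ is *Levitin–Polyak well-posed* if it has optimal solutions and the following holds. Every sequence $\{x_n\}\subset Q$ with $f(x_n)-\langle v,x_n\rangle\to\beta(v,p)$ and $\operatorname{dist}(G(x_n)-p,K)\to0$ has a subsequence converging to an optimal solution.

Fix an injective operator $B$ on $Y$. We study the Rockafellar–Wets augmented Lagrangian [19, Section 11.K]

$$\mathscr L(x,\lambda,c)=f(x)-\langle v,x\rangle+\Phi(G(x)-p,\lambda,c),\qquad \lambda\in Y,\ c>0,$$

$$\Phi(y,\lambda,c)=\inf\Big\{\langle\lambda,B^{1/2}h\rangle+\frac c2\|h\|^2\Bigm| h\in Y,\ y-B^{1/2}h\in K\Big\}.$$

For $B=I$ this is the Hestenes–Powell–Rockafellar function, $\Phi=\frac1{2c}[\operatorname{dist}(\lambda+cy,K)^2-\|\lambda\|^2]$. In general, $\Phi$ is nondecreasing in $c$ and $\Phi\ge-|\lambda|_B^2/(2c)$.

**Definition 2.** A pair $(x_*,\lambda_*)\in Q\times Y$ is a *global saddle point* if for all sufficiently large $c$

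$$\sup_{\lambda\in Y}\mathscr L(x_*,\lambda,c)\le\mathscr L(x_*,\lambda_*,c)\le\inf_{x\in Q}\mathscr L(x,\lambda_*,c)<+\infty .$$

**Lemma 1.**

1. *A pair $(x_*,\lambda_*)$ is a global saddle point if and only if $x_*$ is an optimal solution and $\inf_Q\mathscr L(\cdot,\lambda_*,c)\ge\beta(v,p)$ for some $c$. In this case*
$$\Delta_{B^{1/2}h}\,\beta(v,\cdot)(p)\ge-c\|h\|^2\qquad\forall h\in Y. \tag{2}$$
2. *If the problem is $A$-convex and $A$ is compact, then $\beta=\sup_\rho V_\rho$, and every feasible problem $(\mathcal P_{v,p})$ has an optimal solution.*

*Proof.* If $y\in K$, then $\Phi(y,\lambda,c)\le0=\Phi(y,0,c)$. If $y\notin K$, choose $\lambda\in K^*$ with $\langle\lambda,y\rangle>0$; then $\Phi(y,t\lambda,c)\ge t\langle\lambda,y\rangle$ for $t>0$. Thus $\sup_\lambda\mathscr L(x,\lambda,c)$ equals $f(x)-\langle v,x\rangle$ for feasible $x$ and $+\infty$ otherwise, which gives the equivalence.

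If $x$ is feasible for the right-hand side $p\pm B^{1/2}h$, then

$$\beta(v,p)\le\mathscr L(x,\lambda_*,c)\le f(x)-\langle v,x\rangle\pm\langle\lambda_*,B^{1/2}h\rangle+\tfrac c2\|h\|^2 .$$

Taking the infima over $x$ and adding the two inequalities, one gets (2).

If $A$ is compact, then $|\cdot|_A^2$ is weakly continuous on bounded sets. By (1) and the growth condition, $F_\rho(\cdot,p)-\langle v,\cdot\rangle$ has weakly compact sublevel sets. If $m=\sup_\rho V_\rho(v,p)$ is finite, the sublevel sets of level $m$ are nonempty and decrease with $\rho$. Their common point is feasible and has value at most $m\le\beta(v,p)$. ∎

**Definition 3** ([5, 15]). A subset of a separable Hilbert space is *Haar null* if it lies in a Borel set all of whose translates are null for some Borel probability measure. A property holds for *almost all* points if it fails only on a Haar null set.

In finite dimensions, Haar null sets are exactly the Lebesgue null sets.

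## 3 Convex functions and Gaussian measures

In this section $Z$ is a separable Hilbert space, $\operatorname{tr}T<+\infty$, and $\gamma$ is the Gaussian measure on $Z$ with covariance $T$ and mean $z_0$. The function $u\colon Z\to\mathbb R$ is convex and $\ell$-Lipschitz. For $M>0$ define the closed set

$$C_M(u,T)=\{z\in Z\mid\Delta_{T^{1/2}h}u(z)\le M\|h\|^2\ \ \forall h\in Z\}.$$

If $z\in C_M(u,T)$ and $\zeta\in\partial u(z)$, then the subgradient inequality at $z-T^{1/2}h$ gives

$$u(z+T^{1/2}h)\le u(z)+\langle\zeta,T^{1/2}h\rangle+M\|h\|^2\qquad\forall h\in Z. \tag{3}$$

Let $e_i$ be an orthonormal eigenbasis of the closure of the range of $T$, with eigenvalues $a_i>0$. By (3), at such a point $z$ the derivatives $\partial_iu(z)$ along $e_i$ exist, and $T\zeta=\sum_ia_i\partial_iu(z)e_i$. We denote this vector by $T\nabla u(z)$.

Both proofs below use the same reduction. Write $z=z_0+\sum_i\sqrt{a_i}\,\xi_ie_i$ with independent standard normal $\xi_i$. Fix $n$ and the coordinates $\xi_i$ with $i>n$. Then $u$ becomes a convex function $g$ of $\xi\in\mathbb R^n$. Its subgradients have the form $\Lambda w$ with $|w|\le\ell$, where $\Lambda=\operatorname{diag}(\sqrt{a_1},\dots,\sqrt{a_n})$. Let $\phi$ be the standard normal density on $\mathbb R^n$.

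**Lemma 2.** *One has $\gamma(Z\setminus C_M(u,T))\le2\ell\sqrt{\operatorname{tr}T}/M$.*

*Proof.* Put $s=\ell\sqrt{\operatorname{tr}T}/M$; one can suppose that $s\le1$. The set $C_M(u,T)$ is the decreasing intersection of the sets obtained by restricting $h$ to $\operatorname{span}\{e_1,\dots,e_n\}$. So it suffices to show that the set of $\xi$ satisfying $\Delta_hg(\xi)\le M|h|^2$ for all $h\in\mathbb R^n$ has standard normal measure at least $1-2s$.

Mollification preserves convexity and the form of the subgradients. A point that satisfies these inequalities for infinitely many of the mollified functions satisfies them for $g$. Hence one can suppose that $g$ is smooth.

Let $E$ be the closed set of those $\xi$ for which

$$g(\xi+h)\le g(\xi)+\langle\nabla g(\xi),h\rangle+\tfrac M2|h|^2\qquad\forall h\in\mathbb R^n,$$

and put $\Psi(\xi)=\xi-\nabla g(\xi)/M$. On $E$ one has $0\le\nabla^2g\le MI$, so $0\le\det\Psi'\le1$ there.

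For any $\eta\in\mathbb R^n$, the function $g-\frac M2|\cdot-\eta|^2$ attains its maximum at some $\xi$. This point belongs to $E$ and satisfies $\Psi(\xi)=\eta$. Since $\xi=\eta+\Lambda w/M$ with $|w|\le\ell$, one has

$$\phi(\xi)\ge\phi(\eta)\big(1-\ell|\Lambda\eta|/M-s^2/2\big).$$

The area formula now yields

$$\int_E\phi\,d\xi\ge\int_E\phi\det\Psi'\,d\xi=\int_{\mathbb R^n}\sum_{\xi\in E\cap\Psi^{-1}(\eta)}\phi(\xi)\,d\eta\ge1-s-\frac{s^2}2\ge1-2s.\qquad∎$$

In particular, $T\nabla u$ is defined $\gamma$-almost everywhere.

**Lemma 3.** *For any $t>0$ and any open set $O\subset Z$ one has*

$$\gamma\{z\mid z+tT\nabla u(z)\in O\}\le\int_Oe^{t\ell\|z-z_0\|}\,d\gamma(z).$$

*Proof.* Put $S_n(z)=z+t\sum_{i\le n}a_i\partial_iu(z)e_i$. In the coordinates $\xi$ this is the map $\xi\mapsto\xi+t\nabla g(\xi)$. Let $O'\subset\mathbb R^n$ be the corresponding section of $O$. If $S_n(z)\in O$, then $\xi\in J(O')$, where the resolvent $J=(I+t\partial g)^{-1}$ is 1-Lipschitz.

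Since $J\eta=\eta-t\Lambda w$ with $|w|\le\ell$, one has $\phi(J\eta)\le\phi(\eta)e^{t\ell|\Lambda\eta|}$. By the area formula,

$$\int_{J(O')}\phi\,d\xi\le\int_{O'}e^{t\ell|\Lambda\eta|}\phi(\eta)\,d\eta .$$

Integration over the remaining coordinates proves the claimed bound for $S_n$. Finally, $S_n(z)\to z+tT\nabla u(z)$ almost everywhere and $O$ is open, so Fatou's lemma completes the proof. ∎

## 4 Existence of global saddle points for almost all perturbations

A saddle point amounts to a quadratic *lower* bound with respect to the perturbation of the constraints. The next lemma derives it from quadratic growth in $x$ and an *upper* bound for an auxiliary convex function.

**Lemma 4.** *Let $\mathcal F\colon X\times Y\to\mathbb R\cup\{+\infty\}$ be such that $\mathcal F(d,h)+\frac r2|d|_A^2$ is convex. Let $0<\delta\le r/2$ and $M\ge0$, and suppose that for all $d$ and $h$*

$$\mathcal F(d,0)\ge\delta|d|_A^2,\qquad\inf_{d'\in X}\big(\mathcal F(d',h)+r|d'|_A^2\big)\le M\|h\|^2 .$$

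*Then $\mathcal F(d,h)\ge\frac\delta4|d|_A^2-\frac{4rM}\delta\|h\|^2$ for all $d$ and $h$.*

*Proof.* Put $\theta=\delta/(4r)\le1/8$ and $h'=-(1-\theta)h/\theta$. For $d'\in X$ put $d_\theta=(1-\theta)d+\theta d'$. Since $(1-\theta)h+\theta h'=0$, convexity and the growth condition give

$$\frac r2\Big((1+8\theta)|d_\theta|_A^2+\theta|d'|_A^2\Big)\le(1-\theta)\Big(\mathcal F(d,h)+\frac r2|d|_A^2\Big)+\theta\Big(\mathcal F(d',h')+r|d'|_A^2\Big).$$

By the Cauchy–Schwarz inequality,

$$(1-\theta)^2|d|_A^2\le\big(|d_\theta|_A+\theta|d'|_A\big)^2\le\Big(\frac1{1+8\theta}+\theta\Big)\Big((1+8\theta)|d_\theta|_A^2+\theta|d'|_A^2\Big).$$

The first factor on the right is at most $1-3\theta$. Combine the two inequalities, take the infimum over $d'$, and divide by $1-\theta$. This gives

$$\mathcal F(d,h)\ge\frac r2\Big(\frac{1-\theta}{1-3\theta}-1\Big)|d|_A^2-\frac M\theta\|h\|^2\ge r\theta|d|_A^2-\frac M\theta\|h\|^2.\qquad∎$$

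**Theorem 1.** *Let $Q=Q_R$, $A\ne0$, and $\operatorname{tr}A+\operatorname{tr}B<+\infty$. Let the problem be $A$-convex, let $r$ correspond to $R$ and $\rho$ as in Definition 1, and put $\kappa=rR\sqrt{\operatorname{tr}A}$. For every $\varepsilon\in(0,1)$ there is a Borel set $\Omega_\varepsilon\subset X\times Y$ with the following properties:*

1. *$\mu(\Omega_\varepsilon)\ge1-\varepsilon$ for every Gaussian measure $\mu$ with covariance $A\oplus B$, whatever its mean;*
2. *if $(v,p)\in\Omega_\varepsilon$ and $V_\rho(v,p)=\beta(v,p)$, then there is a global saddle point $(x_*,\lambda_*)$ with $\|\lambda_*\|\le\rho$ and*

$$\mathscr L(x,\lambda_*,c)\ge\beta(v,p)+\frac{r\varepsilon}{8(1+8\kappa)}|x-x_*|_A^2\qquad\forall x\in Q,\quad\forall c\ge\frac{10^3e^{5\kappa^2}\rho\sqrt{\operatorname{tr}B}}{\varepsilon^2}.$$

*Proof.* Write $V=V_\rho$ and $F=F_\rho$, and set $F=+\infty$ for $x\notin Q$. Define

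$$H(z,p)=\inf_x\big(F(x,p)+r|x|_A^2-\langle z,x\rangle\big).$$

Both $V$ and $H$ are concave and $R$-Lipschitz in the first variable, and $\rho$-Lipschitz in the second. By (1), $H$ is convex in the second variable. Put

$$M_1=\frac{1+8\kappa}{2r\varepsilon},\qquad M_2=\frac{6\rho\sqrt{\operatorname{tr}B}\,e^{4\kappa^2}}\varepsilon,\qquad u_p=-V(\cdot,p).$$

Let $\Omega_\varepsilon$ be the Borel set of all $(v,p)$ such that

$$v\in C_{M_1}(u_p,A)\quad\text{and}\quad p\in C_{M_2}(H(z,\cdot),B),\quad\text{where } z=z(v,p)=v+2rA\nabla u_p(v).$$

**Part 1.** Let $\mu=\gamma_A\otimes\gamma_B$, and let $v_0$ be the mean of $\gamma_A$. By Lemma 2, the first inclusion fails with probability at most $2R\sqrt{\operatorname{tr}A}/M_1\le\varepsilon/2$.

The set $O=\{(z,p)\mid p\notin C_{M_2}(H(z,\cdot),B)\}$ is open. Apply Lemma 3 for each fixed $p$, change the order of integration, and apply Lemma 2 for each fixed $z$. One obtains

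$$\mu\{(v,p)\mid(z(v,p),p)\in O\}\le\int_Oe^{2rR\|z-v_0\|}\,d\mu(z,p)\le\frac{2\rho\sqrt{\operatorname{tr}B}}{M_2}\int_Xe^{2rR\|z-v_0\|}\,d\gamma_A(z).$$

Note that $2rR\|z-v_0\|\le4\kappa^2+\|z-v_0\|^2/(4\operatorname{tr}A)$. Also, $\|z-v_0\|^2/\operatorname{tr}A$ is a convex combination of squares of standard normal variables. By Jensen's inequality the last integral is at most $\sqrt2\,e^{4\kappa^2}$. So the second inclusion also fails with probability at most $\varepsilon/2$.

**Part 2.** Let $(v,p)\in\Omega_\varepsilon$ and $V(v,p)=\beta(v,p)=:\beta$. By Lemma 1 there is an optimal solution $x_*$. It minimizes $F(\cdot,p)-\langle v,\cdot\rangle$, so $x_*\in\partial u_p(v)$ and $z=v+2rAx_*$. By (3), for all $x,h\in X$,

$$F(x,p)-\langle v+A^{1/2}h,x\rangle\ge V(v+A^{1/2}h,p)\ge\beta-\langle x_*,A^{1/2}h\rangle-M_1\|h\|^2 .$$

Optimizing over $h$, one gets

$$F(x,p)-\langle v,x\rangle\ge\beta+\delta|x-x_*|_A^2,\qquad\delta=\frac1{4M_1}\le\frac r2. \tag{4}$$

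Next, for every $p'\in Y$,

$$H(z,p')+r|x_*|_A^2=\inf_x\big(F(x,p')-\langle v,x\rangle+r|x-x_*|_A^2\big), \tag{5}$$

and this quantity equals $\beta$ for $p'=p$. Let $-\lambda_*$ be a subgradient of $H(z,\cdot)$ at $p$; then $\|\lambda_*\|\le\rho$. Define

$$\mathcal F(d,h)=F(x_*+d,\,p+B^{1/2}h)-\langle v,x_*+d\rangle-\beta+\langle\lambda_*,B^{1/2}h\rangle .$$

By (1), (4), (5), and (3) applied to $H(z,\cdot)$, this function satisfies the assumptions of Lemma 4 with $M=M_2$.

If $x\in Q$ and $G(x)-p-B^{1/2}h\in K$, then $F(x,p+B^{1/2}h)=f(x)$. Therefore Lemma 4 gives

$$f(x)-\langle v,x\rangle+\langle\lambda_*,B^{1/2}h\rangle+16rM_1M_2\|h\|^2\ge\beta+\frac\delta4|x-x_*|_A^2 .$$

Taking the infimum over such $h$ proves the required inequality for all $c\ge32rM_1M_2$. Since $1+8\kappa\le9e^{\kappa^2}$, one has $32rM_1M_2\le864\,e^{5\kappa^2}\rho\sqrt{\operatorname{tr}B}/\varepsilon^2$. By Lemma 1, $(x_*,\lambda_*)$ is a global saddle point. ∎

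The bound on $c$ does not involve the dimension. In particular, the same bound holds when $Q$ is replaced by its nonempty intersection with any finite dimensional subspace.

**Theorem 2.** *Let the problem be $A$-convex and $\operatorname{tr}A+\operatorname{tr}B<+\infty$. There is a Borel set $N\subset X\times Y$, null for every Gaussian measure with covariance $A\oplus B$ and hence Haar null, such that for all $(v,p)\notin N$:*

1. *if the penalty function is exact at $(v,p)$, then a global saddle point exists;*
2. *if $K$ has nonempty interior and $(\mathcal P_{v,p})$ is feasible, then the penalty function is exact and a global saddle point exists.*

*If $A=0$, the first statement holds for every $(v,p)$ and every $B$.*

*Proof.* Let $A=0$ and $V_\rho(v,p)=\beta(v,p)$. The function $V_\rho(v,\cdot)$ is convex and Lipschitz, so it has a subgradient $-\lambda_*$ at $p$. If $G(x)-p-q\in K$, then

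$$f(x)-\langle v,x\rangle\ge V_\rho(v,p+q)\ge\beta(v,p)-\langle\lambda_*,q\rangle .$$

By Lemma 1, a global saddle point exists.

Let $A\ne0$. For positive integers $R,\rho$ with $Q_R\ne\emptyset$, apply Theorem 1 with $Q_R$ in place of $Q$. Let $N_{R,\rho}$ be the complement of $\bigcup_{k\ge2}\Omega_{1/k}$, and let $N_1$ be the union of all the sets $N_{R,\rho}$.

Suppose that $(v,p)\notin N_1$ and $V_\rho(v,p)=\beta(v,p)$ for an integer $\rho$. Choose an integer $R$ such that $f-\langle v,\cdot\rangle\ge\beta(v,p)+1$ on $Q\setminus Q_R$. Replacing $Q$ by $Q_R$ then changes neither $\beta(v,p)$ nor $V_\rho(v,p)$. Theorem 1 gives an optimal solution and a multiplier $\lambda_*$ such that $\mathscr L(\cdot,\lambda_*,c)\ge\beta(v,p)$ on $Q_R$ for all large $c$. On $Q\setminus Q_R$ this inequality holds as soon as $2c\ge|\lambda_*|_B^2$. This proves the first statement.

Now let $K$ have nonempty interior. There is a finite linear combination $e$ of eigenvectors of $B$ such that $e+q\in K$ whenever $\|q\|\le1$. The function $b(t)=\beta(v,p-te)$ is nonincreasing and bounded below.

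Suppose that $b$ is finite and differentiable at $0$. Then there is $\rho$ such that $b(t)\ge b(0)-\rho t$ for all $t\ge0$. Any $x\in Q$ is feasible for the right-hand side $p-te$ with $t=\operatorname{dist}(G(x)-p,K)$. Hence $f(x)-\langle v,x\rangle\ge b(0)-\rho t$, that is, the penalty function is exact.

Let $N_2$ be the set of feasible pairs at which the penalty function is not exact. It is Borel, because $\beta=\sup_\rho V_\rho$. By Lebesgue's theorem on monotone functions, it meets every line parallel to $(0,e)$ in a null set. By Fubini's theorem, it is null for all the Gaussian measures under consideration. Take $N=N_1\cup N_2$. ∎

**Remark 1.** By Lemma 1 and its proof, the penalty function of a feasible problem in Theorem 2 attains its minimum and has zero duality gap. So for a well-posed problem, the localization principle for penalty functions [12, Section 4] reduces exactness to local exactness at the optimal solutions. Thus, for almost all perturbations, the local saddle point assumption of [12, Section 5] can be replaced by local exactness of the penalty function.

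**Remark 2.** The trace of $B$ is used only to obtain $p\in C_M(H(z,\cdot),B)$ for some $M$. Suppose that $x_*$ is an interior point of $Q$, that $f$ and $G$ have Lipschitz derivatives near $x_*$, and that $G'(x_*)$ has a bounded right inverse $S$. Testing (5) with $p'=p\pm q$ and $x=x_*\pm Sq$ gives $\Delta_qH(z,\cdot)(p)\le M\|q\|^2$ for small $q$. For the remaining $q$ such a bound follows from Lipschitz continuity. Hence, for such problems, the first statement of Theorem 2 holds with any $B$, for every $p$ and almost all $v$.

The assumption $\operatorname{tr}A<+\infty$ can be checked directly from the data.

**Example 1.** Let $f(x)=f_0(x)+g(Sx)$ and $G(x)=G_0x+G_1(Sx)$. Here $f_0$ is convex, $G_0$ and $S$ are bounded linear maps, and $g$ and $G_1$ have derivatives that are Lipschitz on bounded sets. The problem is $S^*S$-convex, and $\operatorname{tr}S^*S<+\infty$ if $S$ is Hilbert–Schmidt.

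If $f_0$ is strongly convex, it suffices that $S$ be compact. Indeed, let $A$ have eigenvalues $2^{-i}$ on an eigenbasis of $S^*S$. For any $C,\alpha>0$ one has $CS^*S\le\alpha I+rA$ for large $r$, so the problem is $A$-convex.

**Example 2.** Consider the control system $\dot y=b(y)+Du$, $y(0)=y_0$, on $[0,1]$. Here $D$ is a matrix, and $u(t)$ belongs to a convex compact set. Let

$$f(u)=\int_0^1L(y)\,dt+g_0(y(1)),\qquad G(u)=(g_j(y(1)))_{j=1}^k,\qquad K=-\mathbb R^k_+ .$$

Suppose that all the data are of class $C^2$ and $b'$ is bounded. For $w\in X=L^2$ put $\tilde w(t)=\int_0^tw$ and $|w|_A^2=\|\tilde w\|_{L^2}^2+|\tilde w(1)|^2$. Then $\operatorname{tr}A<+\infty$.

By Gronwall's inequality, along a segment of admissible controls with direction $w$, the first derivative of $y(t)$ is bounded by $C(|\tilde w(t)|+\|\tilde w\|_{L^2})$. The second derivative is bounded by $C\|\tilde w\|_{L^2}^2$. Hence the problem is $A$-convex. By Theorem 2, the classical augmented Lagrangian has a global saddle point for almost every feasible perturbation. No controllability, structural or second order assumption is needed.

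## 5 Well-posed problems without saddle points

We now show that both trace conditions are necessary. The first lemma extracts from an infinite trace a supply of coordinates that random perturbations cannot avoid.

**Lemma 5.** *Let $T$ act on a separable Hilbert space $Z$ and $\operatorname{tr}T=+\infty$. There are an orthonormal sequence $e_0,e_1,\dots$, numbers $a_i\in(0,\|T\|]$ and $b_i>0$ for $i\ge1$, and a partition of $\{1,2,\dots\}$ into infinite sets $I_1,I_2,\dots$ with the following properties. Write $z_i=\langle z,e_i\rangle$ and*

$$\mathcal A=\{z\mid\text{every } I_j\text{ contains infinitely many } i\text{ with }|z_i|\le a_ib_i/2\}.$$

1. *One has $|z|_T^2\ge\sum_{i\ge1}a_iz_i^2$ for all $z$.*
2. *If $T$ is compact, then $\sum b_i^2<+\infty$. Otherwise $a_i$ is constant, $b_i\equiv1$, and $\mathcal A=Z$.*
3. *For every Borel probability measure $\mu$ on $Z$ there is a Borel probability measure $\pi$ with $(\mu*\pi)(\mathcal A)=1$.*

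*Proof.* If $T$ is not compact, then for some $a>0$ the spectral subspace corresponding to $[a,+\infty)$ is infinite dimensional. Choose the $e_i$ in this subspace, put $a_i=a$ and $b_i=1$, and take any partition.

If $T$ is compact, let the $e_i$ be its eigenvectors with positive eigenvalues $a_i$. Put

$$s_i=a_1+\dots+a_i,\qquad b_i=a_i^{1/2}s_i^{-3/2},\qquad l_i=a_ib_i/2 .$$

By the Abel–Dini theorem, $\sum b_i^2=\sum a_i/s_i^3<+\infty$, while $\sum(2l_i)^{2/3}=\sum a_i/s_i=+\infty$. Choose the partition so that $\sum_{i\in I_j}l_i^{2/3}=+\infty$ for every $j$.

Given $\mu$, put $\mu'=(1+\|z\|^2)^{-1}\mu$ and $\sigma_i^2=\int z_i^2\,d\mu'$. Choose $C_i\to+\infty$ with $\sum C_i^2\sigma_i^2<+\infty$, and put $L_i=C_i\sigma_i+l_i$. Let $\pi$ be the law of $\sum U_ie_i$, where the $U_i$ are independent and uniform on $[-L_i,L_i]$.

Since $\sum L_i^2<+\infty$, Hölder's inequality gives $\sum_{i\in I_j}l_i/L_i=+\infty$. We claim that, for $\mu$-almost every $z$, this series still diverges when restricted to the indices with $|z_i|\le C_i\sigma_i$. Suppose that the restricted sum is bounded on a set $E$ with $\mu'(E)>0$. Integrating over $E$ and using Chebyshev's inequality, one gets

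$$\sum_{i\in I_j}\frac{l_i}{L_i}\big(\mu'(E)-C_i^{-2}\big)<+\infty,$$

which is impossible. For the indices in question, the independent events $|z_i+U_i|\le l_i$ have probabilities $l_i/L_i$. The second Borel–Cantelli lemma now gives $(\mu*\pi)(\mathcal A)=1$. ∎

Put $d_i=\sqrt{a_i}\,b_i$ and $\varepsilon_i=2^{-i}\min\{1,\sqrt{a_1},\dots,\sqrt{a_i}\}$. Call a real sequence $y=(y_i)_{i\ge1}$ *central* if every $I_j$ contains infinitely many $i$ with $|y_i|\le d_i/2$. The next lemma constructs a function with a small gradient whose second derivatives are controlled in one respect and unbounded in another.

**Lemma 6.** *For each of the alternatives (a) and (b) below there are numbers $k_i\in(0,1]$, $\tau_i\in(0,1/i]$ and smooth functions $t_i$, $W_i$ of $(s,y_1,\dots,y_i)\in\mathbb R^{1+i}$ with the following properties. Here $W^n=\sum_{i\le n}W_i$ and $W=\sum_iW_i$.*

1. *One has $|t_i|\le1/2$ and $|W_i|+|\nabla W_i|\le\varepsilon_i$. Moreover, $\partial W_i/\partial y_l=0$ wherever $|y_l|\ge d_l$.*
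2. *For all $(\sigma,\eta)\in\mathbb R\times\mathbb R^n$, the second derivative of $W^n$ in this direction satisfies*
$$\Big|\nabla^2W^n[\sigma,\eta]-\sum_{i\le n}t_i(k_i\sigma+\eta_i)^2\Big|\le\frac{\sigma^2+|\eta|^2}8 .$$
3. *If $\sigma^2+|\eta|^2\le2$, then $\big|\tau_n^{-2}\Delta_{\tau_n(\sigma,\eta)}W-\nabla^2W^n[\sigma,\eta]\big|\le1$.*

*(a) One has $\sum_{i\le n}k_i^2(t_i+t_i^2/4)\ge-1/8$ everywhere, for all $n$. For every central $y$ and almost every $s$, one has $\liminf_n\sum_{i\le n}k_i^2t_i=-\infty$.*

*(b) One has $|\sum_{i\le n}k_i^2t_i|\le1/8$ everywhere, for all $n$. For every central $y$ and almost every $s$, one has $\sum_ik_i^2t_i^2=+\infty$.*

*Proof.* **Part 1. Construction.** In case (a) put $\theta=1/4$ and $J_j=[-4^j,+\infty)$. In case (b) put $\theta=0$ and $J_j=[-4^j,4^j]$.

Choose smooth functions $\psi,\chi_j\colon\mathbb R\to[0,1]$ as follows. The function $\psi$ equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. The function $\chi_j$ equals $1$ on $J_j$ and vanishes at distance at least $1$ from $J_j$. Write

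$$S^j_n=\sum_{i\le n,\ i\in I_j}(t_i+\theta t_i^2).$$

For $i\in I_j$ define recursively

$$k_i^2=\frac{2^{-j-3}}{4^j+2},\qquad\alpha_i=\frac12\,\psi\Big(\frac{y_i}{d_i}\Big)\chi_j(S^j_{i-1}),$$

$$t_i=\alpha_i\cos\Big(\omega_i\Big(s+\frac{y_i}{k_i}\Big)\Big),\qquad W_i=-\frac{k_i^2}{\omega_i^2}\,t_i .$$

All these functions have bounded derivatives of every order, and $\alpha_i$ does not depend on $\omega_i$. Hence, uniformly as $\omega_i\to\infty$, one has $|W_i|+|\nabla W_i|\to0$, and $\nabla^2W_i$ differs from the form $t_i(k_i\sigma+\eta_i)^2$ by $O(1/\omega_i)$.

Let $\omega_0=1$. Choose $\omega_i$ to be a proper multiple of $\omega_{i-1}$, so large that:

- $|W_i|+|\nabla W_i|\le\varepsilon_i$, and $|W_i|\le2^{-i-3}\tau_n^2$ for all $n<i$;
- the above error in $\nabla^2W_i$ has norm at most $2^{-i-3}$;
- the functions $\alpha_i$ and, for $i>1$, $t_{i-1}$ oscillate by at most $2^{-i-4}$ on any $s$-interval of length $2\pi/\omega_i$.

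Then choose $\tau_i\le1/i$ so small that property 3 holds for $n=i$ with $W^i$ in place of $W$ and $1/2$ in place of $1$.

Properties 1–3 follow. For the last claim of property 1, note that $y_l$ enters the construction only through $t_l$, which vanishes with all its derivatives for $|y_l|\ge d_l$.

The increments of $S^j_n$ are at most $1$ in absolute value. They vanish when the current value is at distance at least $1$ from $J_j$. So $S^j_n$ always stays within distance $2$ of $J_j$. Since $\sum_j2^{-j-3}=1/8$, this proves the first claims in (a) and (b).

**Part 2. A martingale estimate.** Fix a central $y$. All the functions are $2\pi$-periodic in $s$, so we let $s$ be uniform on $[0,2\pi)$. Let $\mathcal G_i$ be generated by the partition into intervals of length $2\pi/\omega_{i+1}$, and put

$$m_i=\mathbb E[t_i\mid\mathcal G_i]-\mathbb E[t_i\mid\mathcal G_{i-1}].$$

These are martingale differences. The cosine in $t_i$ has mean zero on each atom of $\mathcal G_{i-1}$. So the oscillation bounds give $|m_i-t_i|\le2^{-i-3}$.

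For $|\nu|\le1/2$, the products $\prod_{i\le n,\,i\in I_j}(1+\nu m_i)$ form a positive martingale with mean one. Also, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Therefore Doob's maximal inequality yields

$$\mathbb P\Big(\sup_n\sum_{i\le n,\ i\in I_j}(\nu t_i-\nu^2t_i^2)\ge a\Big)\le e^{1-a}\qquad\forall a>0. \tag{6}$$

Call $j$ *free* at $s$ if $S^j_n\in J_j$ for all $n$. In this case $t_i=\frac12\cos(\omega_i(s+y_i/k_i))$ for the infinitely many $i\in I_j$ with $|y_i|\le d_i/2$. By the Cantor–Lebesgue theorem [24], these cosines tend to zero only on a null set. Thus, almost surely, $t_i$ does not tend to zero along any free class $I_j$.

**Part 3. Conclusion.** In case (a), inequality (6) with $\nu=-1/4$ shows that $j$ fails to be free with probability at most $\exp(1-4^{j-1})$. So almost surely some $j$ is free. Since $k_i$ is constant on $I_j$, the martingale $\sum_{i\le n}k_i^2m_i$ almost surely diverges. A martingale with bounded increments almost surely either converges or has lower limit $-\infty$ and upper limit $+\infty$ [14, Theorem 4.3.1]. As $\sum|m_i-t_i|<+\infty$, this proves (a).

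In case (b), if some $j$ is free, then $\sum k_i^2t_i^2=+\infty$ almost surely. Otherwise, apply (6) with $\nu=\pm2^{-j}$ and $a=2^{j-1}$. By the Borel–Cantelli lemma, almost surely, for all large $j$ and all $n$,

$$2^{-j}|S^j_n|-4^{-j}\sum_{i\in I_j}t_i^2<2^{j-1}.$$

If $j$ is not free, then $|S^j_n|>4^j$ for some $n$, so $\sum_{i\in I_j}t_i^2\ge8^j/2$. Hence $\sum_{i\in I_j}k_i^2t_i^2\ge1/24$ for all large $j$, which proves (b). ∎

**Theorem 3.** *Let $X$ be infinite dimensional, $A\ne0$, and $\operatorname{tr}A+\operatorname{tr}B=+\infty$. There are an $A$-convex problem with linear $G$ and a Borel set $\mathcal B\subset X\times Y$ such that:*

1. *for every $(v,p)$, the problem $(\mathcal P_{v,p})$ has a unique optimal solution, is Levitin–Polyak well-posed, and has an exact penalty function;*
2. *there is no global saddle point for any $(v,p)\in\mathcal B$;*
3. *for every Borel probability measure $\mu$ on $X\times Y$, some translate of $\mathcal B$ has $\mu$-measure one;*
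4. *if $A$ or $B$ is not compact, then the complement of $\mathcal B$ is Haar null.*

*If $\operatorname{tr}A=+\infty$, the construction in Part 1 below has a single scalar constraint.*

*Proof.* In both constructions $\beta$ is finite and separately continuous. We let $\mathcal B$ be the set of pairs for which (2) fails for every $c$. It is Borel, and it satisfies statement 2 by Lemma 1.

**Part 1. The case $\operatorname{tr}A=+\infty$.** Apply Lemma 5 to $T=A$, and take $W$ from Lemma 6(a). Let $Q$ be the set of vectors $x=\sum_{i\ge0}x_ie_i$ with $|x_i|\le b_i$ for $i\ge1$. For such $x$ write $u=(\sqrt{a_i}\,x_i)_{i\ge1}\in\ell^2$. Define, for $y\in\ell^2$,

$$U(s,y)=s^2-\frac{|y|^2}2+W(s,y),\qquad g(s,u)=\sup_{y\in\ell^2}\big(U(s,y)+\langle u,y\rangle\big),\qquad f(x)=g(x_0,u).$$

Choose a unit vector $e$ in the range of $B^{1/2}$, and put $G(x)=x_0e$ and $K=e^\perp$. The constraint then reads $x_0=\langle p,e\rangle$.

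One has $|g(s,u)-s^2-|u|^2/2|\le1$. The function $g-s^2$ is convex in $u$ and 1-Lipschitz in $s$. So $f$ is continuous, and it satisfies the growth condition by Lemma 5(2).

*The problem is $A$-convex.* By Lemma 5(1), it suffices to show that $g+|u|^2/2$ is convex. One has

$$g(s,u)+\frac{|u|^2}2=\sup_{z\in\ell^2}\big(\langle u,z\rangle+\Gamma(s,z)\big),\qquad\Gamma(s,z)=\sup_y\Big(U(s,y)-\frac{|z-y|^2}2\Big).$$

So it suffices to prove that $\Gamma(\cdot,z)$ is convex. By uniform convergence one can replace $W$ by $W^n$; let $U^n$ and $\Gamma^n$ be the resulting functions.

Fix $s$, and let $y$ attain the supremum in $\Gamma^n(s,z)$. Put $\eta_i=k_it_i(s,y)/2$ for $i\le n$. The smooth function

$$\sigma\mapsto U^n(s+\sigma,y+\sigma\eta)-\tfrac12|z-y-\sigma\eta|^2$$

touches $\Gamma^n(s+\sigma,z)$ from below at $\sigma=0$. By Lemma 6, its second derivative there is at least

$$2-\frac18-\frac{17}8|\eta|^2+\sum_{i\le n}t_i(k_i+\eta_i)^2=\frac{15}8+\sum_{i\le n}k_i^2\Big(t_i+\frac{15}{32}t_i^2+\frac{t_i^3}4\Big)\ge\frac{15}8+\sum_{i\le n}k_i^2\Big(t_i+\frac{t_i^2}4\Big)>0 .$$

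Thus the continuous function $\Gamma^n(\cdot,z)$ has no local maximum after any affine function is subtracted from it. Hence it is convex.

*The optimal value.* Fix $(v,p)$ and put $s=\langle p,e\rangle$ and $w_i=v_i/\sqrt{a_i}$. Let $y_i$ be the point of $[-d_i,d_i]$ nearest to $w_i$. Then $y\in\ell^2$ by Lemma 5(2).

By Lemma 6, $U(s,\cdot)$ is differentiable and concave, and $U(s,\cdot)+|\cdot|^2$ is convex. Put $\bar u=-\nabla_yU(s,y)$. Then for all $u$

$$g(s,u)\ge U(s,y)+\langle u,y\rangle+\tfrac14|u-\bar u|^2,$$

with equality at $u=\bar u$.

The derivative $-\partial U/\partial y_i$ is nondecreasing in $y_i$ and equals $\pm d_i$ at $y_i=\pm d_i$. So $|\bar u_i|\le d_i$, and $\bar u$ corresponds to a feasible point $\bar x$. Moreover, $\bar u_i$ minimizes $(y_i-w_i)u_i$ over $|u_i|\le d_i$. Consequently, $\bar x$ is optimal, and

$$f(x)-\langle v,x\rangle\ge\beta(v,p)+\tfrac14|u-\bar u|^2\quad\text{for all feasible } x, \tag{7}$$

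$$\beta(v,p)=s^2-v_0s+W(s,y)-\frac{|y|^2}2-\sum_id_i|w_i-y_i|. \tag{8}$$

*Exactness and well-posedness.* Replacing $x_0$ by $s$ makes any $x\in Q$ feasible. It increases the objective by at most $(1+2|s|+|v_0|)|x_0-s|$, so the penalty function is exact. By (7), for every sequence from the definition of well-posedness one has $x_0\to s$ and $u\to\bar u$. By Lemma 5(2), this implies $x\to\bar x$.

*Failure of (2).* If $v\in\mathcal A$, then $y$ is central. By (8) and Lemma 6,

$$\tau_n^{-2}\Delta_{\tau_ne}\,\beta(v,\cdot)(p)\le4+\sum_{i\le n}k_i^2t_i(s,y).$$

For almost every $s$ the right-hand side has lower limit $-\infty$. Thus, if $v\in\mathcal A$, almost every point of each line $\{v\}\times(p+\mathbb Re)$ belongs to $\mathcal B$.

**Part 2. The case $\operatorname{tr}B=+\infty$.** Since $A\neq0$, the Cauchy–Schwarz inequality gives a unit vector $e$ in the range of $A$ and a number $a>0$ with $|x|_A^2\ge a\langle x,e\rangle^2$. Identify $e^\perp$ with $Y$, and write $x=(x_0,q)$ and $v=(v_0,v')$. Put $Q=X$, $G(x)=q$ and $K=\{0\}$.

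Apply Lemma 5 to $T=B$, and take $W$ from Lemma 6(b). Choose smooth functions $\vartheta_i$ with $\vartheta_i(0)=\vartheta_i'(0)=0$ and $0\le\vartheta_i''\le1$, such that $\vartheta_i''=1$ on $[-d_i,d_i]$ and $\vartheta_i''=0$ outside $[-2d_i,2d_i]$. With $y_i=q_i/\sqrt{a_i}$, define

$$\Theta(s,q)=-\frac{s^2}2+\|q\|^2+\sum_i\vartheta_i(y_i)+W(s,y),\qquad f(x)=\sup_{s\in\mathbb R}\big(\Theta(s,q)+sx_0\big)-\frac{x_0^2}4 .$$

One has $0\le\vartheta_i(y_i)\le\min\{q_i^2/(2a_i),\,2b_i|q_i|\}$. By Lemma 5(2), the series defines a continuous convex function of $q$. The term $W$ is 1-Lipschitz in $q$ by the choice of $\varepsilon_i$. Also, $f(x)\ge x_0^2/4+\|q\|^2-1$.

*The problem is $A$-convex.* The Hessian of $W^n$ in $y$ involves only the coordinates with $|y_i|<d_i$, and it has norm at most $5/8$. On these coordinates $\vartheta_i''=1$. Hence $\Theta(s,\cdot)$ is convex, and so is $f+x_0^2/4$.

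*Exactness and well-posedness.* By Lemma 6(b), $|\nabla^2W^n[1,0]|\le1/4$. So $\Theta(\cdot,q)$ is differentiable, and the difference quotients of its derivative lie in $[-5/4,-3/4]$. Therefore the supremum in the definition of $f$ is $4/5$-strongly convex in $x_0$, and $f(\cdot,q)$ is strongly convex.

Moreover, $f(x_0,q)\to f(x_0,p)$ as $q\to p$, uniformly in $x_0$. Also, $f(x_0,q)\ge f(x_0,p)-C\|q-p\|$ for all $x_0$ and $q$, with $C$ depending only on $p$. These facts give statement 1.

*Failure of (2).* One has $-x_0^2/4-v_0x_0=\min_s((s-v_0)^2-sx_0)$. Since $\Theta(\cdot,p)$ is concave, biconjugation gives

$$\beta(v,p)=-\langle v',p\rangle+\min_s\big(\Theta(s,p)+(s-v_0)^2\big). \tag{9}$$

The minimizer $s$ is determined by $v_0=s+\partial_s\Theta(s,p)/2$, which is a bi-Lipschitz change of variable.

Let $p\in\mathcal A$, so that the corresponding $y$ is central. Then, for almost every $v_0$, one has $T_n:=\sum_{i\le n}k_i^2t_i(s,y)^2\to+\infty$ at the minimizer $s$. For large $n$ put

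$$\eta_i=-\frac{k_it_i}{\sqrt{T_n}}\quad(i\le n),\qquad q=\sum_{i\le n}\sqrt{a_i}\,\eta_ie_i .$$

Then $|\eta|=1$. By Lemma 5(1), $|\langle q,z\rangle|\le|z|_B$ for all $z\in Y$, so $q=B^{1/2}h$ with $\|h\|\le1$.

Test (9) at $p\pm\tau_nq$ with $s\pm\tau_n$. By Lemma 6,

$$\tau_n^{-2}\Delta_{\tau_nq}\,\beta(v,\cdot)(p)\le2+2\|B\|+\frac54+\sum_{i\le n}t_i(k_i+\eta_i)^2\le4+2\|B\|-2\sqrt{T_n}\to-\infty .$$

Thus, if $p\in\mathcal A$, almost every point of each line $(v+\mathbb Re)\times\{p\}$ belongs to $\mathcal B$.

**Part 3.** In either case we have a cylinder over $\mathcal A$ that is a union of parallel lines, and almost every point of each of these lines lies in $\mathcal B$.

Given $\mu$, apply Lemma 5(3) to the relevant marginal of $\mu$. Let $\pi'$ be the product of the resulting measure $\pi$ and a nondegenerate Gaussian measure on the line $\mathbb Re$. Then $(\mu*\pi')(\mathcal B)=1$, and statement 3 follows from Fubini's theorem.

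If $A$ or $B$ is not compact, use the construction corresponding to that operator. The cylinder is then all of $X\times Y$, which gives statement 4. ∎

Combining Theorems 2 and 3, one obtains the criterion.

**Theorem 4.** *Let $X$ be infinite dimensional, let $A$ be a bounded self-adjoint nonnegative operator on $X$, and let $B$ be an injective such operator on $Y$. The following statements are equivalent:*

1. *$A=0$ or $\operatorname{tr}A+\operatorname{tr}B<+\infty$;*
2. *for every $A$-convex problem and almost all $(v,p)$, exactness of the penalty function implies the existence of a global saddle point;*
3. *a global saddle point exists for almost all $(v,p)$ whenever the problem is $A$-convex, $G$ is linear, and all the problems $(\mathcal P_{v,p})$ are Levitin–Polyak well-posed and have exact penalty functions.*

*Proof.* Statement 1 implies statement 2 by Theorem 2, and statement 2 clearly implies statement 3. If statement 1 fails, then so does statement 3, because the set $\mathcal B$ from Theorem 3 is not Haar null. ∎

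**Remark 3.** The trace of $A$ is also essential for inequality constraints. In Part 1 of the proof of Theorem 3, replace $K$ by the half-space $\{y\mid\langle y,e\rangle\le0\}$. The function (8) decreases in $s$ for $2s<v_0-1$, so the optimal value does not change on this open set. The part of $\mathcal B$ lying in this set is not Haar null, by the argument of Part 3.

**Remark 4.** For the problems of Theorem 3, the set $\mathcal B$ can be chosen so that not even a local saddle point exists. Indeed, the objective is convex on the feasible set, so a local saddle point can only occur at the optimal solution. By well-posedness this solution depends continuously on $p$. So a local saddle point would imply (2) for all small $h$, whereas we have violated (2) along steps $\tau_n\to0$. Thus the localization principle of [12] cannot produce saddle points for almost all perturbations from well-posedness and exactness alone.

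**Remark 5.** Conversely, Theorem 2 cannot be deduced from well-posedness. Matoušek and Matoušková [16] constructed an equivalent norm on $\ell^2$ that is Fréchet differentiable only on an Aronszajn null, and hence Haar null, set. By Šmulian's lemma, the convex problem of minimizing $-\langle v,x\rangle$ over the dual unit ball is then ill-posed for almost all $v$. So well-posedness is neither necessary nor sufficient for the existence of global saddle points under almost all perturbations.
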